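# EFFICIENT POINTS AND GENERIC LAGRANGE DUALITY FOR LIPSCHITZ CONVEX VECTOR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** efficient points, matrix multipliers, saddle points, proximal infimum, generic properties, faces of convex sets.

Lagrange duality for convex vector programs is well understood for two substitutes of Pareto efficiency. For properly efficient solutions it goes back to Kuhn and Tucker [10], and matrix multipliers were treated by Tanino and Sawaragi [17] and Brumelle [2]. For weakly efficient solutions it can be expressed through weak infimal sets; see [1], [7]. Stamate [16] proposed to base vector duality on the proximal infimum points of Isac and Postolică [8]. The main existence theorem of [16] concerns the weak order, and its saddle point theorem assumes that a saddle point is given.

Less is known for the Pareto order itself. Isermann [9] settled the linear case. For nonlinear programs, Tanino and Sawaragi [18] assume that the problem is *stable*, which amounts to the existence of multipliers. Martínez-Legaz [11] passes to the lexicographic order, and García-Castaño and Melguizo Padial [5] replace linear multipliers by convex processes. There is a real obstacle: even with quadratic data and Slater's condition, an efficient solution may have no linear multiplier.

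We show that this obstacle is exceptional. Consider a convex program in $\mathbb R^d$ with $m$ locally Lipschitz objectives and $n$ constraints, ordered by any convex pointed cone. Add a linear map $B$ to the objective and let the right-hand side $u$ vary, as Spingarn and Rockafellar [15] did for scalar programs. The main result, Theorem 4.1, says that **for all $(B,u)$ outside a null and meagre set of codimension at least one, every efficient solution, proper or not, has a matrix multiplier**. No smoothness, compactness or algebraic structure is required. For suitable random perturbations the conclusion holds almost surely when the decision variable lies in a separable Banach space. Examples show that the term $B$ cannot be omitted, that the Lipschitz condition cannot be replaced by lower semicontinuity, and that the multiplier cannot be required to be positive.

The proof rests on a new relative form of the theorem of Ewald, Larman and Rogers [3] and Zalgaller [19] on the directions of boundary segments of a convex set. Results of this kind were applied to scalar conic programs by Pataki and Tunçel [12]. In the last section we obtain saddle points and, for closed finite-dimensional data, the generic equality of the efficient values, the proximal infimum points and the maximal points of the dual problem.

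## 1. Notations and general properties of multipliers

Let $X\ne\{0\}$ be a separable real Banach space, $U=\mathbb R^n$ and $Z=\mathbb R^m$. Let $Z_+\ne\{0\}$ be a convex cone with $Z_+\cap-Z_+=\{0\}$. It need not be closed or have interior points. We write $z\le z'$ if $z'-z\in Z_+$, and $z<z'$ if also $z\neq z'$. For $A\subset Z$ put

$$INF\,A=\{z\in Z:\text{ no }a\in A\text{ satisfies }a<z\},\qquad MIN\,A=A\cap INF\,A,$$

$$MAX\,A=-MIN(-A),\qquad INF_1A=MAX(INF\,A).$$

The last set consists of the finite proximal infimum points of [8], [16]. Our standing hypothesis is the following.

**(H)** *The set $\Gamma\subset X\times U$ is nonempty and convex, and $f:\Gamma\to Z$ is $Z_+$-convex and locally Lipschitz on $\Gamma$.*

For $B\in\mathcal L(X,Z)$ put $f_B(x,v)=f(x,v)+Bx$ and consider the problem

$$\text{minimize } f_B(x,u)\quad\text{subject to } (x,u)\in\Gamma. \tag{$P_{B,u}$}$$

Its set of values is denoted by $W(B,u)$. A feasible $\bar x$ is *efficient* if $f_B(\bar x,u)\in MIN\,W(B,u)$. The projection $\Omega$ of $\Gamma$ on $U$ is the set of feasible right-hand sides.

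The model case is a program with constraints $x\in X_0$, $g(x)\in u-C$. Here $X_0$ is convex, $C\subset U$ is a convex cone containing $0$, and $g$ is $C$-convex. Then

$$\Gamma=\{(x,v):x\in X_0,\ v\in g(x)+C\},\qquad f(x,v)=f(x). \tag{1}$$

When $X=\mathbb R^d$ and $Z_+$ is closed, the Lipschitz condition holds automatically if $f$ is $Z_+$-convex on an open convex set containing $X_0$.

**Definition 1.1.** *A linear map $T:U\to Z$ is a multiplier for a feasible point $\bar x$ of $(P_{B,u})$ if there is no $(x,v)\in\Gamma$ with*

$$f_B(x,v)+T(v-u)<f_B(\bar x,u).$$

*The pair $(B,u)$ is exceptional if some efficient solution of $(P_{B,u})$ has no multiplier.*

Taking $v=u$, we see that a point with a multiplier is efficient. The map $-T$ is then a Pareto subgradient of $v\mapsto MIN\,W(B,v)$. Hence a problem which is not exceptional is stable in the sense of [18].

**Example 1.1.** Let $Z_+=\mathbb R^2_+$ and minimize $(x_1^2,x_2)$ subject to $x_2^2-x_1\le0$. Slater's condition holds. The origin is efficient, being the only minimizer of the first objective. No $T=(t_1,t_2)$ is a multiplier for it. Indeed, for small $\varepsilon>0$, Definition 1.1 is violated by $x=(0,-\varepsilon)$, $v=\varepsilon^2$ if $t_1\le0$, and by $x=(2\varepsilon^2,-\varepsilon)$, $v=-\varepsilon^2$ if $t_1>0$.

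The next proposition treats problems in which the right-hand side determines the decision. Its proof is the usual lexicographic induction.

**Proposition 1.1.** *Let $K$ be a convex pointed cone, possibly $\{0\}$, in a finite-dimensional space $Y$. Let $V\subset U$ be convex with $0\in V$. Let $\varphi:V\to Y$ be $K$-convex, with $|\varphi(y)|\le c|y|$ for $y\in V$ near $0$. Then there is a linear $T:U\to Y$ such that*

$$\varphi(y)+Ty\notin-K\setminus\{0\}\qquad\text{for all }y\in V.$$

**Proof.** We use induction on $\dim Y$, the case $Y=\{0\}$ being trivial. Choose a linear form $\lambda\neq0$ which is nonnegative on $K$. The convex function $\lambda\varphi$ vanishes at $0$. It satisfies $\lambda\varphi(y)\ge-c|\lambda||y|$ near $0$, hence on all of $V$. By separation, there is $\mu\in U^*$ with $\lambda\varphi+\mu\ge0$ on $V$.

Choose a linear $T_0:U\to Y$ with $\lambda T_0=\mu$. The set $V_1=\{y\in V:\lambda\varphi(y)+\mu(y)=0\}$ is convex. On it, $\varphi+T_0$ satisfies the hypotheses in the space $\ker\lambda$, with the cone $K\cap\ker\lambda$. Let $T_1:U\to\ker\lambda$ be given by induction, and put $T=T_0+T_1$.

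Suppose that $\varphi(y)+Ty\in-K\setminus\{0\}$. Applying $\lambda$ shows that $y\in V_1$ and that this vector lies in $\ker\lambda$. This contradicts the choice of $T_1$. □

## 2. Singular perturbations

For $B\in\mathcal L(X,Z)$ define

$$\Pi_B:X\times U\times Z\to U\times Z,\qquad \Pi_B(x,v,z)=(v,z+Bx).$$

**Definition 2.1.** *Let $S\subset X\times U\times Z$ be convex. The pair $(B,u)$ is singular for $S$ if there are $\mu\in U^*$ and $\lambda\in Z^*\setminus\{0\}$ such that the set $F$ of minimizers on $S$ of*

$$(x,v,z)\mapsto\mu(v)+\lambda(z+Bx)$$

*has the following two properties:*

1. *$F$ contains a point whose $U$-component is $u$;*
2. *$\Pi_B$ is not injective on $F$.*

The two points of $F$ with the same image need not lie over $u$. Thus singularity is not a matter of uniqueness of solutions for $(P_{B,u})$. In Example 1.1 the efficient value is attained only once.

We shall apply the definition to the convex set

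$$S_f=\{(x,v,z):(x,v)\in\Gamma,\ z\ge f(x,v)\}.$$

**Proposition 2.1.** *Assume **(H)**. If $u\in\operatorname{Int}\Omega$ and $(B,u)$ is not singular for $S_f$, then every efficient solution of $(P_{B,u})$ has a multiplier.*

**Proof.** Let $\bar x$ be efficient and put $\bar z=f_B(\bar x,u)$. The convex sets $\Pi_B(S_f)$ and $\{u\}\times(\bar z-(Z_+\setminus\{0\}))$ are disjoint in $U\times Z$. Separating them gives $(\mu,\lambda)\ne0$ such that $\lambda\ge0$ on $Z_+$ and

$$\mu(v-u)+\lambda(f_B(x,v)-\bar z)\ge0\qquad\text{on }\Gamma.$$

Since $u\in\operatorname{Int}\Omega$, we have $\lambda\ne0$. Let $F$ be the corresponding set of minimizers in $S_f$. It contains a point over $u$, so $\Pi_B$ is injective on $F$.

Choose a linear $T_0:U\to Z$ with $\lambda T_0=\mu$, and put

$$\Delta(x,v)=f_B(x,v)-\bar z+T_0(v-u),\qquad K=Z_+\cap\ker\lambda,\qquad Y=K-K,$$

$$\Gamma_1=\{(x,v)\in\Gamma:\Delta(x,v)\in Y\}.$$

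The map $\Delta$ is $Z_+$-convex, $\lambda\Delta\ge0$ on $\Gamma$, and $(\bar x,u)\in\Gamma_1$.

At a convex combination of two points of $\Gamma_1$, the value of $\Delta$ has the form $y-k$ with $y\in Y$ and $k\in Z_+$. Since $\lambda\Delta\ge0$, we get $\lambda(k)=0$. Thus $\Gamma_1$ is convex, and $\Delta$ is $K$-convex on it.

Suppose that $(x,v)$ and $(x',v)$ both lie in $\Gamma_1$. Then

$$f_B(x,v)+k=f_B(x',v)+k'\qquad\text{for some }k,k'\in K.$$

The points $(x,v,f(x,v)+k)$ and $(x',v,f(x',v)+k')$ belong to $F$ and have the same image under $\Pi_B$. Hence $x=x'$.

A linear map which is injective on a convex set is injective on its affine hull. Therefore

$$\Gamma_1=\{(\bar x+Jy,\ u+y):y\in V\},$$

where $V\subset U$ is convex, $0\in V$, and $J$ is linear on the span of $V$. This span has finite dimension, so $J$ is continuous. By **(H)**, the map $\varphi(y)=\Delta(\bar x+Jy,u+y)$ satisfies the hypotheses of Proposition 1.1. Let $T_1:U\to Y$ be the map given there, and put $T=T_0+T_1$.

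Suppose that $\Delta(x,v)+T_1(v-u)<0$ for some $(x,v)\in\Gamma$. Applying $\lambda$ shows that this vector lies in $-K\setminus\{0\}$. Then $\Delta(x,v)\in Y$, so $(x,v)\in\Gamma_1$, contrary to the choice of $T_1$. Thus $T$ is a multiplier. □

## 3. Metric properties of the singular perturbations

We say that a subset of a Euclidean space has *order $a$* if, for some $c$ and every $\varepsilon\in(0,1]$, it can be covered by at most $c\varepsilon^{-a}$ balls of radius $\varepsilon$. Equivalently, its $\varepsilon$-separated subsets have $O(\varepsilon^{-a})$ elements. Order $a$ passes to Lipschitz images, and orders add under products.

**Definition 3.1.** *A subset of $\mathbb R^k$ is thin if it is a countable union of sets of order $k-1$.*

A thin set has $\sigma$-finite $(k-1)$-dimensional Hausdorff measure. It lies in a countable union of closed null sets, so it is null and meagre. The boundary of a convex set is thin, and so is the product of a thin set with a Euclidean space.

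We recall Minkowski's inclusion [14]: if a convex body $Q\subset\mathbb R^N$ has centroid $c$, then

$$c-Q\subset N(Q-c). \tag{2}$$

The first lemma is a version for functions of the cap covering lemma of [3]. The use of such coverings to bound the size of subdifferential graphs comes from Fu, Pokorný and Rataj [4]. We give a direct proof of the form needed here.

**Lemma 3.1.** *Let $h:\mathbb R^N\to\mathbb R$ be convex and Lipschitz, and let $\rho>0$. There is a constant $c$ such that, for every $\varepsilon\in(0,1]$, one can find finitely many points $\ell_j$ and convex bodies $E_j$ with these properties:*

1. *each $E_j$ contains a ball of radius $\varepsilon$, and $\sum_j\operatorname{vol}E_j\le c$;*
2. *if $|\ell|\le\rho$, then for some $j$ we have $|\ell-\ell_j|\le c\varepsilon$ and $\ell+\partial h(\ell)\subset E_j$.*

**Proof.** Let $c_0$ be a Lipschitz constant of $h$ and put $\tilde h=h+\frac12|\cdot|^2$. For $|\ell|\le\rho$ define

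$$\psi_\ell(p)=\tilde h^*(p)+\tilde h(\ell)-\langle\ell,p\rangle=\sup_y\big[\langle p,y\rangle-\tilde h(\ell+y)+\tilde h(\ell)\big].$$

This convex function is nonnegative and vanishes exactly on $\ell+\partial h(\ell)$. If $p_0$ is one of its zeros, then

$$|p|-c_0-\rho-\tfrac12\le\psi_\ell(p)\le\tfrac12|p-p_0|^2 .$$

The first inequality follows by taking $|y|=1$, and the second from the strong convexity of $\tilde h$. Hence $Q_\ell=\{\psi_\ell\le\varepsilon^2\}$ is a convex body which contains a ball of radius $\varepsilon$ and lies in the ball of radius $c_0+\rho+2$ about the origin.

Let $c_\ell$ be the centroid of $Q_\ell$. Put $M_\ell=\frac12(c_\ell+Q_\ell)$ and $\kappa=1/(2N+1)$. Since $\frac12(1+\kappa)+\kappa N=1$, inclusion (2) gives

$$(1+\kappa)q-\kappa p\in Q_\ell\qquad(q\in M_\ell,\ p\in Q_\ell). \tag{3}$$

Choose a maximal family of pairwise disjoint sets $M_{\ell_j}$. It is finite, and $\sum_j\operatorname{vol}Q_{\ell_j}=2^N\sum_j\operatorname{vol}M_{\ell_j}$ is bounded independently of $\varepsilon$. Put

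$$E_j=\{\psi_{\ell_j}\le(4N+3)\varepsilon^2\}.$$

This set contains $Q_{\ell_j}$. By convexity, it lies in the image of $Q_{\ell_j}$ under a homothety of ratio $4N+3$ centred at a zero of $\psi_{\ell_j}$. This proves 1.

Given $\ell$, maximality provides $j$ and $q\in M_\ell\cap M_{\ell_j}$. The function $a=\psi_{\ell_j}-\psi_\ell$ is affine, with gradient $\ell-\ell_j$. We have $a\ge-\varepsilon^2$ on $Q_\ell$ and $a(q)\le\varepsilon^2$. By (3), for every $p\in Q_\ell$,

$$\kappa\,a(p)=(1+\kappa)a(q)-a\big((1+\kappa)q-\kappa p\big)\le(2+\kappa)\varepsilon^2 .$$

Thus $-\varepsilon^2\le a\le(4N+3)\varepsilon^2$ on $Q_\ell$. Since $Q_\ell$ contains a ball of radius $\varepsilon$, it follows that $|\ell-\ell_j|\le(2N+2)\varepsilon$. Finally, $\psi_{\ell_j}=a$ on the zeros of $\psi_\ell$, so these zeros lie in $E_j$. □

The next lemma records simultaneously a projection of a face and a chord of that face in the kernel of the projection. Its point is that the two together have no more degrees of freedom than a single point of the face.

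**Lemma 3.2.** *Let $A\subset\mathbb R^N$ be nonempty, compact and convex, let $\pi$ be an orthogonal projection, and let $\rho>0$. Let $\Sigma$ be the set of triples*

$$(\ell,\ \pi p,\ p'-p''),$$

*where $|\ell|\le\rho$, the points $p,p',p''$ maximize $\langle\ell,\cdot\rangle$ on $A$, and $\pi p'=\pi p''$. Then $\Sigma$ has order $N$.*

**Proof.** Apply Lemma 3.1 to the support function $h$ of $A$. Then $\partial h(\ell)$ is the set of maximizers of $\langle\ell,\cdot\rangle$ on $A$. Fix $j$ and choose maximal $\varepsilon$-separated sets

$$\{u_\alpha\}\subset\pi E_j,\qquad\{\omega_\beta\}\subset(E_j-E_j)\cap\ker\pi .$$

Choose $p_\alpha\in E_j$ with $\pi p_\alpha=u_\alpha$. The points $p_\alpha+\omega_\beta$ are $\varepsilon$-separated: for different $\alpha$ their projections are separated, and for equal $\alpha$ the $\omega_\beta$ are.

The open balls of radius $\varepsilon/2$ about these points are disjoint and lie in a translate of $3E_j-E_j$. By (2), they lie in a translate of $(N+3)E_j$. Hence the number of pairs $(\alpha,\beta)$ is $O(\varepsilon^{-N}\operatorname{vol}E_j)$. Summing over $j$ gives $O(\varepsilon^{-N})$ triples $(j,\alpha,\beta)$.

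Now take an element of $\Sigma$, and let $j$ correspond to its $\ell$ as in Lemma 3.1. Then $\pi(\ell+p)\in\pi E_j$ and $p'-p''\in(E_j-E_j)\cap\ker\pi$. So the element is within $O(\varepsilon)$ of some $(\ell_j,\ u_\alpha-\pi\ell_j,\ \omega_\beta)$. □

**Theorem 3.1.** *Let $X=\mathbb R^d$ and $n\ge0$. For every convex set $S\subset X\times U\times Z$, the singular pairs $(B,u)$ form a thin subset of $\mathbb R^{md+n}$.*

For $n=0$ this is essentially the theorem of [3] when $d=1$, and of [19] in general. The new feature is that the $U$-component of $\Pi_B$ is not perturbed, and that the face only has to touch the slice over $u$.

**Proof.** A singular pair comes with $\mu$, $\lambda$ and three minimizers $p,p',p''$ on $S$ of the form $\ell=(\lambda B,\mu,\lambda)$. The point $p$ lies over $u$, and

$$\omega=p'-p''=(w,0,-Bw),\qquad w\ne0 .$$

We may rescale $(\mu,\lambda)$, interchange $p'$ and $p''$, and move $p'$ towards $p''$. Hence, for some indices $i,j$ and some integer $r\ge1$, we can arrange that

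$$|\lambda_i|=1,\qquad w_j=1/r,\qquad |B|,\ |\ell|,\ |p|,\ |p'|,\ |p''|\le r .$$

Fix $i,j,r$, and let $\mathcal E$ be the set of pairs admitting such data. It suffices to prove that $\mathcal E$ has order $md+n-1$. We may suppose that it is nonempty.

Let $A$ be the closure of the part of $S$ in the ball of radius $r$. Let $\Sigma$ be the set of Lemma 3.2, with $N=d+n+m$, $\rho=r$ and $\pi$ the projection on $U$. For $s,t\in[\frac12,1]$ we have

$$(-s\ell,\ u,\ t\omega)\in\Sigma .$$

Let $\widehat B$ be the matrix $B$ with row $i$ and column $j$ deleted. We claim that $(B,u,s,t)$ is a Lipschitz function of $(-s\ell,u,t\omega,\widehat B)$.

Indeed, the latter contains the vectors $\lambda'=s\lambda$, $\lambda'B$, $w'=tw$ and $Bw'$. We recover $s=|\lambda'_i|$ and $t=rw'_j$. The missing entries of $B$ are then given successively by

$$B_{ik}=\frac{(\lambda'B)_k-\sum_{l\ne i}\lambda'_lB_{lk}}{\lambda'_i}\quad(k\ne j),\qquad
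B_{lj}=\frac{(Bw')_l-\sum_{k\ne j}B_{lk}w'_k}{w'_j}\quad(1\le l\le m).$$

All the variables are bounded and the denominators stay away from $0$, which proves the claim.

The matrices $\widehat B$ lie in a bounded subset of $\mathbb R^{(m-1)(d-1)}$. So $\mathcal E\times[\frac12,1]^2$ has order

$$d+n+m+(m-1)(d-1)=md+n+1 .$$

The square contains an $\varepsilon$-separated set with at least $(2\varepsilon)^{-2}$ points. Hence every $\varepsilon$-separated subset of $\mathcal E$ has $O(\varepsilon^{-(md+n-1)})$ points. □

In a Banach space we replace Lebesgue measure by random perturbations.

**Definition 3.2.** *Let $(x_j^*)$ be a sequence in the unit ball of $X^*$ which separates the points of $X$. Let $u\in U$ and $b_1,b_2,\dots\in Z$ be independent random vectors, each having a density, with $\sum_j|b_j|<\infty$ almost surely. Put $Bx=\sum_jx_j^*(x)b_j$. We call $(B,u)$ an admissible random perturbation.*

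Such perturbations exist in every separable $X$, with $\|B\|$ as small as we wish.

**Corollary 3.1.** *Let $S\subset X\times U\times Z$ be convex. An admissible random perturbation is almost surely not singular for $S$.*

**Proof.** A pair singular for $S$ is singular for its closure, so we may assume that $S$ is closed. Let $\mathcal E_j\subset\ell^1(Z)\times U$ be the set of $((b_i),u)$ for which $(B,u)$ is singular, with witnesses $p'-p''=(w,0,-Bw)$ such that $x_j^*(w)\ne0$. These sets cover all the singular pairs.

The conditions on $((b_i),u,\mu,\lambda,p,p',p'')$ define a Borel subset of a Polish space. Thus $\mathcal E_j$ is analytic, hence universally measurable.

Fix all $b_i$ with $i\ne j$, and put

$$B'x=\sum_{i\ne j}x_i^*(x)b_i,\qquad Q(x,v,z)=(x_j^*(x),\ v,\ z+B'x).$$

Regarding $b_j$ as an element of $\mathcal L(\mathbb R,Z)$, we have $\Pi_B=\Pi_{b_j}Q$. If $((b_i),u)\in\mathcal E_j$, then $Qp'\ne Qp''$, so $(b_j,u)$ is singular for the convex set $Q(S)\subset\mathbb R\times U\times Z$. By Theorem 3.1 with $d=1$, these pairs $(b_j,u)$ form a null set. Independence and Fubini's theorem show that $\mathcal E_j$ has probability zero. □

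## 4. An existence result for multipliers

We can now state the main result.

**Theorem 4.1.** *Let $Z=\mathbb R^m$ be ordered by a nonzero convex pointed cone, let $U=\mathbb R^n$, and assume **(H)**.*

1. *If $X=\mathbb R^d$, then for all $(B,u)$ outside a thin subset of $\mathbb R^{md+n}$, every efficient solution of $(P_{B,u})$ has a multiplier.*
2. *If $X$ is a separable Banach space and $(B,u)$ is an admissible random perturbation, then almost surely every efficient solution of $(P_{B,u})$ has a multiplier.*

**Proof.** If $u\notin\Omega$, there are no solutions. By Proposition 2.1, an exceptional pair is therefore singular for $S_f$ or has $u$ on the boundary of $\Omega$. This boundary is thin. The assertions follow from Theorem 3.1 and Corollary 3.1. □

The exceptional set is the same for all efficient solutions. This matters because a problem usually has a continuum of them, and a continuum of supporting weights $\lambda$.

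If the constraints are also perturbed linearly, no interior right-hand side is lost.

**Corollary 4.1.** *Consider the model case (1), with $X=\mathbb R^d$ and **(H)**. Replace $g$ by $g+A$, where $A\in\mathcal L(X,U)$. For all $(A,B)$ outside a thin set, and for every $u$ interior to $(g+A)(X_0)+C$, every efficient solution has a multiplier.*

**Proof.** Suppose that $(B,u)$ is singular for the new program. Then $(A,B)$ is singular for the original $S_f$, regarded as a subset of $X\times\{0\}\times(U\times Z)$. Apply Theorem 3.1 with $n=0$, and then Proposition 2.1. □

For multifunctions no Lipschitz condition is needed, provided we perturb the coordinates of the objective space.

**Corollary 4.2.** *Let $G:U\rightrightarrows Z$ have a nonempty convex graph. For all $(M,u)\in\mathcal L(Z,Z)\times U$ outside a thin set, each $z\in MIN\,MG(u)$ admits a linear $T:U\to Z$ with*

$$z\in MIN\bigcup_{v\in U}\big(MG(v)+T(v-u)\big).$$

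**Proof.** Apply Theorem 4.1 with $X=Z$, $\Gamma=\{(x,v):x\in G(v)\}$, $f=0$ and $B=M$. □

**Remark 4.1.** Codimension one cannot be improved. For the scalar problem of minimizing $x+Bx$ subject to $x^2\le u$, every pair $(B,0)$ with $B\ne-1$ is exceptional.

The next example shows that improper solutions survive perturbation. Theorem 4.1 therefore does not follow from the theory of proper efficiency.

**Example 4.1.** Let $Z_+=\mathbb R^2_+$ and $f(x)=(x_1^2-x_2,\ x_1+x_2)$, with the constraint $x_2\le u$. Let $u$ be arbitrary and let all $|B_{ij}|<1$. The point $\bar x=(-B_{11}/2,u)$ is the only minimizer of the first objective, so it is efficient. It minimizes no weighted sum with positive weights, because the derivative of such a sum in $x_1$ does not vanish at $\bar x$. Hence it is not properly efficient [6].

Let $T=(t_1,t_2)$ be a multiplier, and take $v=x_2$ in Definition 1.1. The gradients of the two resulting functions at $\bar x$ are

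$$(0,\ B_{12}-1+t_1),\qquad(1+B_{21},\ 1+B_{22}+t_2).$$

They must be linearly dependent, so $t_1=1-B_{12}$. The first function is then independent of $x_2$, which forces $t_2=-1-B_{22}<0$. One checks directly that this $T$ is a multiplier. Thus the condition $T(C)\subset Z_+$ cannot be added to Theorem 4.1.

The second example shows that varying the right-hand side alone is not enough, and that the Lipschitz condition is needed.

**Example 4.2.** Let $\gamma:[1,2]\to[0,1]^2$ be continuous and onto, and consider the compact convex set

$$R=\{(q_1,q_2,w)\in[-1,1]^3:\ q_2\ge(\max\{q_1+w^2,0\})^2\}.$$

Write the points of $X=\mathbb R^5$ as $x=(y,w,s,r)$ with $y\in\mathbb R^2$. Put

$$F_\sigma=\{(\gamma(\sigma)+q,\ w,\ \sigma,\ \sigma^2):(q,w)\in R\},\qquad D=\operatorname{conv}\bigcup_{1\le\sigma\le2}F_\sigma ,$$

$$X_0=\{x:\ |w|\le1,\ \ s^2+\operatorname{dist}(x,D)^2\le r\}.$$

We minimize $f(x)=(r,-s,w)$ over $X_0$, subject to $y=u$, with $Z_+=\mathbb R^3_+$. We claim that $(B,u)$ is exceptional for every $u\in[0,1]^2$ and every sufficiently small $B$ whose $w$-column vanishes. This includes $B=0$.

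The $y$-columns of $B$ can be absorbed into $T$, so we take them to be zero. Choose $\sigma$ with $\gamma(\sigma)=u$. For small $B$, uniformly in $\sigma$, the first two components of $f_B$ are independent linear forms in $(s,r)$, and

$$\lambda_1f_{B,1}+\lambda_2f_{B,2}=r-2\sigma s\qquad\text{for some }\lambda_1,\lambda_2>0 .$$

On $X_0$ we have $r-2\sigma s+\sigma^2\ge(s-\sigma)^2+\operatorname{dist}(x,D)^2$. The left-hand side vanishes exactly on $F_\sigma$. The only point of $F_\sigma$ with $y=u$ is $\bar x=(u,0,\sigma,\sigma^2)$, so $\bar x$ is efficient.

Let $T$ have rows $T_1,T_2,T_3$, and put $L_i(x)=f_{B,i}(x)+T_i(y-u)$.

Suppose first that $\lambda_1T_1+\lambda_2T_2\ne0$. Then the linear parts of $L_1,L_2,L_3$ and the form $2\sigma s-r$ are linearly independent. The last form is the derivative at $\bar x$ of $s^2+\operatorname{dist}(x,D)^2-r$. A small step in a direction on which all four forms are negative stays in $X_0$ and decreases every $L_i$.

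Suppose now that $\lambda_1T_1+\lambda_2T_2=0$. There is $q\in\ker T_1\cap\ker T_2$ with either $q_2>0$ or $q=(-1,0)$. In both cases $(\varepsilon q,-\varepsilon^{2/3})\in R$ for small $\varepsilon>0$. At the corresponding point of $F_\sigma$, the functions $L_1,L_2$ keep their values, while $L_3$ changes by $-\varepsilon^{2/3}+\varepsilon T_3q<0$.

Thus no $T$ is a multiplier, and the claim follows.

Finally, eliminate $w$. Project $X_0$ on the variables $(y,s,r)$, and take as third objective the least $w$ above a given point. This objective is convex, bounded and lower semicontinuous, and the sets $\Pi_B(S_f)$ are unchanged. For the new program, all sufficiently small $B$ and all $u\in[0,1]^2$ are exceptional. So Theorem 4.1 fails if "locally Lipschitz" is replaced by "lower semicontinuous".

## 5. Applications to saddle points and vector duality

In the model case (1), consider the Lagrangian and the weakly positive operators used by Isermann [9]:

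$$L(x,T)=f_B(x)+T(g(x)-u),\qquad \mathcal T=\{T:\text{ no }c\in C\text{ satisfies }Tc<0\}.$$

**Theorem 5.1.** *Assume (1) and **(H)**. Let $(B,u)$ be not exceptional, which holds generically in the sense of Theorem 4.1. Then every efficient solution $\bar x$ has a multiplier $\bar T\in\mathcal T$ such that $\bar T(g(\bar x)-u)=0$ and*

$$f_B(\bar x)=L(\bar x,\bar T)\in MIN\,L(X_0,\bar T)\cap MAX\,L(\bar x,\mathcal T).$$

**Proof.** Let $T$ be a multiplier and put $\bar c=u-g(\bar x)\in C$. If $\bar c=0$, take $\bar T=T$. Otherwise choose $\eta\in U^*$ with $\eta(\bar c)=1$, and put $\bar Ty=T(y-\eta(y)\bar c)$. Then $\bar T\bar c=0$.

We check that $\bar T$ is still a multiplier. Suppose that $f_B(x)+\bar T(v-u)<f_B(\bar x)$ with $(x,v)\in\Gamma$. Since $(\bar x,u+s\bar c)\in\Gamma$ for $s\ge-1$, the point

$$(x_t,v_t)=t(x,v)+(1-t)\Big(\bar x,\ u-\frac{t}{1-t}\,\eta(v-u)\bar c\Big)$$

lies in $\Gamma$ for small $t>0$. We have $T(v_t-u)=t\bar T(v-u)$. Convexity then gives $f_B(x_t)+T(v_t-u)<f_B(\bar x)$, a contradiction.

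Taking $(x,v)=(\bar x,u+c)$ in Definition 1.1 shows that $\bar T\in\mathcal T$. Taking $v=g(x)$ gives the minimality. Finally, for $T'\in\mathcal T$, the value $L(\bar x,T')=f_B(\bar x)-T'\bar c$ is not greater than $f_B(\bar x)$. □

Thus $(\bar x,\bar T)$ is an exact saddle point in the sense of [16, Section 5], for the Pareto order.

We return to the general problem and define the set of dual values by

$$\mathcal D(B,u)=\bigcup_{T\in\mathcal L(U,Z)}INF\,\{f_B(x,v)+T(v-u):(x,v)\in\Gamma\}.$$

We shall use [13, Theorem 9.1]: if the kernel of a linear map $\Pi$ meets the recession cone $\operatorname{rec}S$ of a nonempty closed convex set $S\subset\mathbb R^N$ only at $0$, then $\Pi(S)$ is closed and $\operatorname{rec}\Pi(S)=\Pi(\operatorname{rec}S)$.

**Theorem 5.2.** *Assume **(H)**, let $X=\mathbb R^d$, and let $\Gamma$ and $Z_+$ be closed. For all $(B,u)$ with $u\in\Omega$, outside a thin set, the sets $W=W(B,u)$ and $\mathcal D=\mathcal D(B,u)$ satisfy*

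$$\mathcal D=INF\,W,\qquad MAX\,\mathcal D=INF_1W=MIN\,W .$$

*Moreover, either $W+Z_+=Z$, or $W$ has the domination property $W\subset MIN\,W+Z_+$.*

**Proof.** The set $S_f$ is closed. Put

$$S_0=\{(r,\zeta)\in X\times Z:(r,0,\zeta)\in\operatorname{rec}S_f\}.$$

We discard the exceptional pairs, and also the pairs for which $B$ is singular for $S_0$ in the sense of Definition 2.1 with $n=0$. By Theorems 4.1 and 3.1, this removes a thin set. The inclusion $\mathcal D\subset INF\,W$ always holds, as one sees by taking $v=u$.

Suppose first that $(r,-Br)\in S_0$ for some $r\ne0$. If a form $\lambda\ne0$ were bounded below on $W+Z_+$, then $(r',\zeta)\mapsto\lambda(\zeta+Br')$ would be nonnegative on $S_0$. It vanishes at $0$ and at $(r,-Br)$, so $B$ would be singular for $S_0$. Hence no such $\lambda$ exists, and the convex set $W+Z_+$ is all of $Z$. In this case all the sets in the displayed equalities are empty.

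Suppose now that $\ker\Pi_B\cap\operatorname{rec}S_f=\{0\}$. Then $G=\Pi_B(S_f)$ is closed, and so is its slice $W+Z_+$ over $u$. Let $z\in INF\,W$.

If $z\in W+Z_+$, then $z\in MIN\,W$, and a multiplier shows that $z\in\mathcal D$. If $z\notin W+Z_+$, strict separation gives $(\mu,\lambda)$ with

$$\mu(v-u)+\lambda(z'-z)>0\qquad\text{for all }(v,z')\in G .$$

Here $\lambda\ge0$ on $Z_+$, and $\lambda\ne0$ because $u\in\Omega$. Any $T$ with $\lambda T=\mu$ shows that $z\in\mathcal D$. Thus $\mathcal D=INF\,W$, and so $MAX\,\mathcal D=INF_1W$.

The inclusion $MIN\,W\subset INF_1W$ is immediate. Conversely, let $z\in INF_1W$ and $k>0$. Then $z+\varepsilon k\in W+Z_+$ for all $\varepsilon>0$. By closedness $z\in W+Z_+$, and hence $z\in MIN\,W$.

It remains to prove domination. Let $a\in W$ and consider the closed convex section $(W+Z_+)\cap(a-Z_+)$. If it were unbounded, we would have $(0,-k)\in\operatorname{rec}G$ for some $k>0$. Write $(0,-k)=\Pi_B(r,0,\zeta)$ with $(r,0,\zeta)\in\operatorname{rec}S_f$. Then $(r,0,\zeta+k)$ lies in $\ker\Pi_B\cap\operatorname{rec}S_f$, so $r=0$ and $\zeta=-k$. But $(0,0,-k)\in\operatorname{rec}S_f$ implies $-k\in Z_+$, which is impossible.

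The section is therefore compact. Minimizing on it a form which is strictly positive on $Z_+\setminus\{0\}$ gives a point of $MIN\,W$ below $a$. □

The finite dimension of $U$ and $Z$ is used essentially in Section 3. We make no claim for infinitely many objectives or constraints.
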